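# How Far the Product Bound for Adaptive Independent Metropolis-Hastings Can Be Improved on Analytic Periodic Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of an adaptive independent Metropolis-Hastings sampler is commonly bounded by the product $\prod_i(1-1/M_i)$, where $M_i$ bounds the ratio of the target to the $i$-th proposal. We ask how much better any sampler can do with the same number of density evaluations. Our targets are unnormalized densities on a torus of fixed dimension, bounded away from zero, with Fourier coefficients $O(e^{-a|k|^\beta})$ for some $\beta\ge1$. Samplers know this class, request at most $n$ exact density values on every run, and may compute freely.

We determine the leading exponent of the smallest worst-case product $\mathsf B_n$ obtainable with one evaluation per step. In every dimension, no sampler has worst-case total variation error below $\mathsf B_n^{\,2^\beta+o(1)}$. In dimension one this lower bound is attained, and the minimax error is
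$$\exp\big(-(1+o(1))\,a\,n^{1+\beta}/(1+\beta)\big).$$
On the circle, then, the product bound can be improved by exactly the power $2^\beta$. The samplers that achieve this are not Metropolis-Hastings chains.

## 1 INTRODUCTION

Markov chain Monte Carlo turns evaluations of an unnormalized density into approximate samples. When evaluations are expensive, each one should serve both to move the chain and to improve the proposal distribution. The independent Metropolis-Hastings sampler is well suited to this, because any tractable approximation of the target, such as a normalizing flow, can be its proposal.

Brofos et al. (2022, Theorem 4.1) quantify the benefit of improving the proposal. If the proposals $q_1,q_2,\dots$ form a deterministic sequence and the target density satisfies $\pi\le M_iq_i$, then
$$\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}\le 2\prod_{i=1}^n\Big(1-\frac1{M_i}\Big).\tag{1}$$
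We call this the *product bound*. Their Theorem C.1 concerns its expectation under random adaptations, and their Appendices G and H ask whether training decreases the $M_i$. For a smooth target one can make $M_i$ tend rapidly to one, so that (1) is super-exponentially small. This raises the question: "If the proposals are learned as quickly as possible, how much room does the product bound leave for any other method?"

We answer it for positive densities on the circle with Fourier decay $e^{-a|k|^\beta}$, $\beta\ge1$, under a fixed budget of exact density values. The best possible error is the best product bound raised to the power $2^\beta+o(1)$. For $\beta=1$, which describes densities analytic in a strip, the best product is $e^{-an^2/4}$ and the minimax error is $e^{-an^2/2}$, to leading order in the exponent. On tori of higher dimension we prove that the power lies between $1$ and $2^\beta$.

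Section 2 defines the model, and Section 3 discusses earlier work. Section 4 treats the best product bound, the lower bound for all samplers, and the matching construction. Section 5 works out two cases. Proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T^d$ use the uniform probability measure. We write $\hat g(k)$ for Fourier coefficients and $|k|$ for the Euclidean norm. Total variation is normalized as $\|\Pi-\Pi'\|_{\rm TV}=2\sup_A|\Pi(A)-\Pi'(A)|$.

Throughout, $d\ge1$, $a>0$, $\beta\ge1$ and $L>1$ are fixed. A constant $C$ depends only on parameters that have been fixed, and may change from line to line.

### 2.1 Targets

**Definition 2.1.** The class $\mathcal P$ consists of the continuous functions $p:\mathbb T^d\to\mathbb R$ with
$$p\ge 1/L,\qquad |\hat p(k)|\le Le^{-a|k|^\beta}\quad(k\in\mathbb Z^d).$$
The target $\Pi_p$ has density $\pi=p/\hat p(0)$.

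This class is compact in the uniform norm. For $0<b<a$ it is bounded in the norm
$$\|g\|_b=\sum_k|\hat g(k)|\,e^{b|k|^\beta}.$$

Let $\omega_1\le\omega_2\le\cdots$ list the numbers $a|k|^\beta$, $k\in\mathbb Z^d$, with multiplicity. If $v_d$ is the volume of the unit ball, counting lattice points gives
$$\Omega_n:=\sum_{j=1}^n\omega_j\sim\frac{a\,v_d^{-\beta/d}}{1+\beta/d}\,n^{1+\beta/d}.\tag{2}$$
In particular, $n\log n=o(\Omega_n)$. When $d=1$ we have $2^\beta\Omega_n\sim an^{1+\beta}/(1+\beta)$.

### 2.2 Samplers and Learners

All procedures are measurable and may be randomized. They know $d,a,\beta,L$, and access $p$ only through its exact values at adaptively chosen points. Gradients are not available. Computation is not charged.

**Definition 2.2.** A *sampler with budget $n$* makes at most $n$ evaluations on every run and returns a point $X\in\mathbb T^d$, which need not have been evaluated. The minimax error is
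$$\mathsf E_n=\inf_{\text{samplers}}\ \sup_{p\in\mathcal P}\|\mathrm{Law}(X)-\Pi_p\|_{\rm TV}.$$

**Definition 2.3.** A *learner with schedule $m_1\le\dots\le m_r$* announces a probability density $q_i$ after $m_i$ evaluations. Put $M_i=\operatorname{ess\,sup}\pi/q_i\in[1,\infty]$. The *best product bound* is
$$\mathsf B_n=\inf\ \sup_{p\in\mathcal P}\ \mathbb E\prod_{i=1}^n\Big(1-\frac1{M_i}\Big),$$
where the infimum is over learners with schedule $0,1,\dots,n-1$.

The densities $q_i$ are unrestricted. The definition therefore covers normalizing flows of any architecture trained from values of $p$.

## 3 RELATED WORK

For a fixed proposal, the geometric rate in (1) is exact (Liu, 1996; Wang, 2022). Holden et al. (2009) gave a product bound for chains that adapt on all past proposals except the current state. We use their scheme and their invariance argument. Brown and Rosenthal (2024) prove lower bounds for adaptive chains from tail and growth conditions on a given family of kernels.

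Several works establish optimality among rules that return one of $n$ independent candidates from a fixed proposal (Block and Polyanskiy, 2023; Shin et al., 2026; Kurennoy et al., 2026). Under a bounded density ratio, the latter two identify the fixed-proposal form of (1) as the exact minimax error. Those arguments use the event that every candidate misses a set. They do not apply to a sampler that learns the target or returns a new point.

The closest model is that of Holzmüller and Bach (2025), who study finitely smooth log-densities under an evaluation budget and show that random evaluation points permit super-exponential convergence. Vence-Nogueira (2026) finds the dimension-free budget $\Theta(\log(1/\varepsilon))$ for Lipschitz tilts of a Gaussian. We know of no earlier determination of the leading constant in the minimax exponent for analytic targets.

Our proofs borrow several ideas.

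- Refining an envelope at evaluated points is the principle of adaptive rejection sampling (Gilks and Wild, 1992).
- Bounding successive errors by a triangular determinant comes from greedy approximation (DeVore et al., 2013).
- Our lower bound is a continuous relative of the polynomial method for decision trees (Nisan and Szegedy, 1994). It uses the classical fact that a Toeplitz matrix of an $n$-atomic measure has rank at most $n$.
- Estimating a reciprocal through a geometric series is standard (Lyne et al., 2015).
- The construction for $\beta=1$ rests on a determinant identity of Widom (1976).
- For $\beta>1$, the filtration by multiplicities and the order of vanishing in Lemma E.1 go back to Feigin and Stoyanovsky (1993). What we add is a quantitative version.

## 4 ANALYTICAL APPARATUS

We first find the limit of the product bound, and then the limit of arbitrary samplers.

### 4.1 The Best Product Bound

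**Proposition 4.1.** *Let $r\le n$. Every learner with schedule $m_1\le\dots\le m_r\le n$ satisfies*
$$\sup_{p\in\mathcal P}\mathbb E\prod_{i=1}^r\Big(1-\frac1{M_i}\Big)\ge\exp\Big(-\sum_{i=1}^r\omega_{m_i+2}-Cn\log(n+1)\Big).$$

**Theorem 4.2.** *In every fixed dimension, $\mathsf B_n=\exp(-(1+o(1))\Omega_n)$.*

A learner chooses its evaluation points freely, whereas a chain must spend its evaluations on its proposals. Nevertheless, a chain can reach the same exponent.

For a finite set $H$ of evaluated points, define
$$u_H(x)=\max\{g(x):g\in\mathcal P,\ g=p\text{ on }H\},\qquad q_H=u_H\Big/\!\int u_H.$$
Set $H_0=H_1=\emptyset$ and $X_1=Y_1\sim q_\emptyset$. For $j\ge2$, propose $Y_j\sim q_{H_{j-1}}$ and obtain $X_j$ by the Metropolis-Hastings rule. Form $H_j$ by adding to $H_{j-1}$ whichever of $X_{j-1}$ and $Y_j$ was discarded.

**Proposition 4.3.** *This chain produces $X_n$ from $n$ evaluations, and*
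$$\sup_{p\in\mathcal P}\|\mathrm{Law}(X_n)-\Pi_p\|_{\rm TV}\le\exp(-(1-o(1))\Omega_n).$$

Appendix A proves these three statements.

### 4.2 A Lower Bound for All Samplers

**Theorem 4.4.** *In every fixed dimension,*
$$\mathsf E_n\ge\exp\big(-2^\beta\Omega_{n+1}-O(n\log n)\big).$$

The proof, in Appendix B, constructs a signed weighting of targets that cancels on every outcome of $n$ adaptive evaluations, but does not cancel the reciprocal of the normalizing constant.

### 4.3 Attaining the Lower Bound on the Circle

**Theorem 4.5.** *For $d=1$ and every $\beta\ge1$,*
$$\mathsf E_n=\exp\Big(-(1+o(1))\frac{a\,n^{1+\beta}}{1+\beta}\Big)=\mathsf B_n^{\,2^\beta+o(1)}.$$

Appendix C reduces the upper bound to estimating powers of an integral. The power $\hat g(0)^m$ has an obvious unbiased estimator using $m$ independent points. The difficulty is to keep the bias small when fewer than $m$ points are available.

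**Proposition 4.6.** *Let $d=1$, and fix $b>0$, $A\ge1$ and $\varepsilon\in(0,1)$. For all large $\nu$ and all $1\le m\le A\nu$, there is a real randomized estimator $T_m(g)$ using at most $\nu$ values of $g$ such that, for every real $g$ with $\|g\|_b\le1$,*
$$|T_m(g)|\le e^{\varepsilon m\nu^\beta},\qquad |\mathbb ET_m(g)-\hat g(0)^m|\le\exp\Big(-(1-\varepsilon)\frac{b\,\nu^{1+\beta}}{1+\beta}\Big).$$

For $\beta=1$, Appendix D gives an explicit estimator by truncating a Fredholm series. For $\beta>1$, we obtain one by duality from the following inequality. Write $\mathcal D_\nu$ for the set of points of $\mathbb T^m$ with at most $\nu$ distinct coordinates.

**Theorem 4.7.** *Fix $\beta>1$, $A\ge1$ and $\varepsilon\in(0,1)$. Let $\nu$ be large and $\nu<m\le A\nu$. Suppose that $P$ is a symmetric trigonometric polynomial on $\mathbb T^m$ whose frequencies satisfy*
$$\sum_{i=1}^m|k_i|^\beta\le(1-\varepsilon)\frac{\nu^{1+\beta}}{1+\beta}.\tag{3}$$
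*Then*
$$\sup_{\mathbb T^m}|P|\le\nu^{C\nu^2}\sup_{\mathcal D_\nu}|P|.$$

Appendix E contains the proof. The factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$, as is shown by $\prod_{j<l}|e^{ix_j}-e^{ix_l}|^2$ with $m=\nu+1$.

## 5 EXAMPLES

**Example 1 (analytic densities).** Let $d=\beta=1$. Suppose that a fixed number $m$ of evaluations is reserved for training, and the other $n-m$ are used for Metropolis-Hastings steps. Proposition 4.1 limits the exponent of the product bound to $am(n-m)/2+o(n^2)$. This is at most $an^2/8+o(n^2)$, which trigonometric interpolation at about $n/2$ points attains. We obtain three levels.

| Quantity | Leading exponent |
|---|---|
| Best product bound with separate training and sampling budgets | $an^2/8$ |
| Best product bound with learning at every step | $an^2/4$ |
| Minimax error over all samplers | $an^2/2$ |

The first doubling measures the value of sharing evaluations between adaptation and sampling, which motivates the non-independent adaptations of Brofos et al. (2022). The second doubling cannot be certified by the product bound under any training rule in our model.

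**Example 2 (Gaussian Fourier decay).** For $d=1$ and $\beta=2$, the best product bound has exponent $an^3/12$ and the minimax error has exponent $an^3/3$. The improvement is a fourth power. Since $\beta$ is arbitrary, no single power of the product bound is a lower bound for sampling across all the classes considered here.

## 6 CONCLUSION

For the classes $\mathcal P$ and a fixed budget of density values, we have shown that
$$\mathsf B_n^{\,2^\beta+o(1)}\le\mathsf E_n\le\mathsf B_n^{\,1-o(1)},$$
and that the left side is attained on the circle. The correct power for $d\ge2$ remains open.

These are asymptotic statements about evaluations, and we make no claim of computational efficiency. The separation concerns the product bound itself. We have not excluded that some adaptive Metropolis-Hastings chain converges faster than that bound certifies.

## A Proofs Concerning the Product Bound

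**Proof of Proposition 4.1.** List the functions $1$, $\cos(k\cdot x)$, $\sin(k\cdot x)$, using one $k$ from each pair $\pm k$, as $\phi_1,\phi_2,\dots$ in order of increasing $|k|$. Then $\phi_j$ has weight $\omega_j$. Draw $\theta$ uniformly from $[-1,1]^{n+1}$ and set
$$p_\theta=1+\sum_{j=2}^{n+2}\theta_j\delta_j\phi_j,\qquad \delta_j=\frac{1-1/L}{n+1}\,e^{-\omega_j}.$$
These are probability densities in $\mathcal P$.

Fix the learner's random seed and an index $i$, and write $m=m_i$. Condition on the $\theta_j$ with $j>m+2$, leaving $m+1$ free coordinates. Given the earlier answers, each new answer is an affine function of these coordinates. After $m$ answers, their conditional law is therefore uniform on the intersection of the cube with an affine subspace of positive dimension. The proposal $q_i$ is constant on this intersection.

Divide the intersection into parallel chords $\theta+th$, with $\|h\|_\infty=1$. Testing against a function $\phi_j$ with $|h_j|=1$ gives
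$$\|p_{\theta+th}-p_{\theta+t'h}\|_{L^1}\ge\tfrac12|t-t'|\,\delta_{m+2}.$$
Also $\frac12\|\pi-q_i\|_{L^1}=\int(\pi-q_i)_+\le1-1/M_i$. Hence, on each chord, the values of $t$ with $1-1/M_i\le\epsilon$ form a set of diameter at most $8\epsilon/\delta_{m+2}$.

A chord that meets $[-1+\gamma,1-\gamma]^{m+1}$ has parameter length at least $2\gamma$. The free coordinates lie outside this smaller cube with probability at most $(n+1)\gamma$. Thus
$$\Pr[1-1/M_i\le\epsilon]\le(n+1)\gamma+\frac{4\epsilon}{\gamma\,\delta_{m+2}}.$$
Take $\gamma=1/(4n(n+1))$ and $\epsilon=\epsilon_i=\gamma\delta_{m_i+2}/(16n)$. The right side equals $1/(2n)$. By a union bound, the expected product, averaged over $\theta$, is at least $\frac12\prod_i\epsilon_i$. ∎

**Lemma A.1.** *Suppose that $\|h_j\|_b\le C$ for $j\le n$, and that $h_j(y_l)=0$ for $l<j$. Then*
$$\prod_{j=1}^n|h_j(y_j)|\le n!\,C^ne^{-(b/a)\Omega_n}.$$

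*Proof.* The product is the modulus of the triangular determinant
$$\det[h_j(y_l)]=\sum_{k_1,\dots,k_n}\Big(\prod_j\hat h_j(k_j)\Big)\det[e^{ik_j\cdot y_l}].$$
The last determinant has modulus at most $n!$ and vanishes unless the $k_j$ are distinct. Distinct frequencies satisfy $\sum_ja|k_j|^\beta\ge\Omega_n$. ∎

**Proof of Theorem 4.2.** Proposition 4.1 and (2) give the lower bound.

For the upper bound, at stage $j$ consider the members of $\mathcal P$ consistent with the first $j-1$ answers. Choose two of them, $g_j$ and $g_j'$, and a point $y_j$, so as to maximize $\gamma_j=|g_j(y_j)-g'_j(y_j)|$. Compactness permits a measurable choice. Announce $q_j\propto g_j$, and then evaluate $p(y_j)$.

Since $\|p-g_j\|_\infty\le\gamma_j$, we have $M_j\le(1+L\gamma_j)^2$, and so $1-1/M_j\le2L\gamma_j$. Apply Lemma A.1 to $h_j=g_j-g_j'$ and let $b\uparrow a$. ∎

**Proof of Proposition 4.3.** Put $w_j=p/u_{H_{j-1}}\le1$, and let $U_1,U_2,\dots$ be independent uniform variables. Step $j\ge2$ accepts when $U_j\le w_j(Y_j)/w_j(X_{j-1})$. Define
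$$\tau=\min\{j\ge1:U_j\le w_j(Y_j)\}.$$
The proposal at time $\tau$ is always accepted. Since $q_{H_{j-1}}w_j\propto p$, conditionally on $\tau=j$ the state $X_j$ has law $\Pi_p$ and is independent of $H_j$.

This property persists. Given the history $H$, the state and the next proposal have joint density $\pi(x)q_H(y)$. The step exchanges them with probability
$$\min\Big\{1,\frac{\pi(y)q_H(x)}{\pi(x)q_H(y)}\Big\},$$
which preserves that joint density. The retained point thus has law $\Pi_p$ and is independent of the enlarged history. It follows that
$$\|\mathrm{Law}(X_n)-\Pi_p\|_{\rm TV}\le2\Pr[\tau>n].$$

Let $g_j\in\mathcal P$ attain the maximum defining $u_{H_{j-1}}(Y_j)$. With a superscript denoting the first coordinate, set $h_1=g_1-p$ and
$$h_j(x)=(g_j-p)(x)\,\big(e^{ix^{(1)}}-e^{iX_{j-1}^{(1)}}\big)\qquad(j\ge2).$$
Then $h_j$ vanishes at $Y_1,\dots,Y_{j-1}$, and $\|h_j\|_b\le C$ for each fixed $b<a$.

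Write $r_j=1-w_j(Y_j)$, so that $r_j\le L(g_j-p)(Y_j)$. Let $\zeta_1=1$ and $\zeta_j=|e^{iY_j^{(1)}}-e^{iX_{j-1}^{(1)}}|$ for $j\ge2$. Fix $s\in(0,1)$. Since $r_j\le r_j^s$, Lemma A.1 gives, on every path,
$$\prod_{j\le n}r_j\zeta_j^s\le\big(n!\,C^ne^{-(b/a)\Omega_n}\big)^s.$$
With the convention $0/0=0$, almost surely
$$\mathbf 1\{\tau>n\}=\prod_{j\le n}\frac{\mathbf 1\{U_j>w_j(Y_j)\}}{r_j\zeta_j^s}\cdot\prod_{j\le n}r_j\zeta_j^s.$$
Given the past, the $j$-th factor of the first product has mean at most $\mathbb E[\zeta_j^{-s}\mid\text{past}]$. This is at most $C$, because the proposal densities are uniformly bounded and $s<1$. Hence
$$\Pr[\tau>n]\le\exp\big(-s(b/a)\Omega_n+O(n\log n)\big).$$
Let $s\uparrow1$ and $b\uparrow a$. ∎

## B Proofs Concerning Arbitrary Samplers

**Proof of Theorem 4.4.** Let $N=n+1\ge2d+1$. Let $\Lambda$ consist of $N$ lattice points of smallest norm, and let $V$ be the space of real trigonometric polynomials with frequencies in $\Lambda-\Lambda$. Use the constant, cosine and sine coefficients as coordinates on $V$. There are at most $N^2$ of them.

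*A box of targets.* Consider the box centered at $1+2\rho\cos x^{(1)}$ whose half-width in a coordinate of frequency $k$ is
$$\delta_k=\rho N^{-2}e^{-a|k|^\beta}.$$
For a small enough $\rho=\rho(a,L)\in(0,1)$, this box lies in $\mathcal P$.

Let $\psi$ be the convolution of $N$ uniform densities on $[-\frac1{2N},\frac1{2N}]$ with a smooth density supported in $[-\frac12,\frac12]$. Then $\psi$ is supported in $[-1,1]$, and $\|\psi^{(j)}\|_{L^1}\le(2N)^j$ for $j\le N$. Let $\chi$ be the probability density on the box obtained as a product of rescaled copies of $\psi$.

Let $\partial_k$ denote differentiation on $V$ in the direction $e^{ik\cdot x}$, extended complex-linearly in the direction. These operators commute, so we may define
$$\mathcal L=\det[\partial_{k-l}]_{k,l\in\Lambda}.$$
Convexity gives $|k-l|^\beta\le2^{\beta-1}(|k|^\beta+|l|^\beta)$. Summing over permutations $\sigma$ of $\Lambda$, we obtain
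$$\|\mathcal L\chi\|_{L^1}\le\sum_\sigma\prod_{k\in\Lambda}\frac{4N}{\delta_{k-\sigma(k)}}\le N!\Big(\frac{4N^3}\rho\Big)^Ne^{2^\beta\Omega_N}.\tag{4}$$

*Every sampler is annihilated.* Fix points $x_1,\dots,x_n$, and let $W\subset V$ be the subspace of functions vanishing at all of them. The marginal $p\mapsto\int_W\chi(p+h)\,dh$ can be written as $G(p(x_1),\dots,p(x_n))$ with $G$ smooth.

On such a function, $\partial_{k-l}$ acts as $\sum_{j=1}^ne^{ik\cdot x_j}e^{-il\cdot x_j}D_j$, where $D_j$ differentiates the $j$-th argument of $G$. The $N\times N$ matrix of these operators is a product of an $N\times n$ matrix and an $n\times N$ matrix over a commutative ring. Its determinant is zero. Therefore $\mathcal L\chi$ integrates to zero over every translate of $W$.

Now fix a sampler's random seed, and pad it to exactly $n$ evaluations. Define it arbitrarily on answers that are inconsistent with $\mathcal P$. The elements of $V$ that give specified answers to the first $j$ evaluations form an affine subspace. We claim that $\cos(X^{(1)})\,\mathcal L\chi$ integrates to zero over each such subspace.

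For $j=n$, the output is constant there, and the preceding paragraph applies. To pass from $j+1$ to $j$, note that the next evaluation point is fixed on the subspace. If its answer is constant, the subspace does not change. Otherwise its level sets divide the subspace into parallel slices, and Fubini's theorem proves the claim.

Taking $j=0$ and averaging over the seed, we conclude that $\Psi(p)=\mathbb E_p\cos X^{(1)}$ satisfies $\int_V\Psi\,\mathcal L\chi=0$.

*The target is not annihilated.* On the box, put
$$\Phi(p)=\int\cos x^{(1)}\,d\Pi_p=\frac{\theta_1}{2\theta_0},$$
where $\theta_0\in(0,2]$ is the constant coefficient and $\theta_1\ge\rho$ is the coefficient of $\cos x^{(1)}$.

Every non-identity permutation contributes at least two derivatives $\partial_k$ with $k\ne0$ to $\mathcal L$. These annihilate $\Phi$, which is linear in the coordinates other than $\theta_0$. Thus $\mathcal L\Phi=\partial_0^N\Phi$. Integration by parts gives
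$$\Big|\int_V\Phi\,\mathcal L\chi\Big|=\int_V\frac{N!\,\theta_1}{2\theta_0^{N+1}}\,\chi\ge N!\,\rho\,2^{-N-2}.\tag{5}$$

The total variation error at $p$ is at least $|\Phi(p)-\Psi(p)|$. Its supremum is therefore at least the right side of (5) divided by the right side of (4). ∎

## C Proofs Concerning the Optimal Sampler

**Proof of Theorem 4.5, given Proposition 4.6.** By Theorems 4.2 and 4.4, it remains to bound $\mathsf E_n$ from above. Fix $b\in(0,a)$ and $\delta\in(0,1/4)$, and take $n$ large.

*A first approximation.* Let $R=\lfloor\delta n\rfloor$. Let $\tilde p$ be the trigonometric interpolant of degree at most $R$ on $2R+1$ equally spaced points. Interpolation replaces each frequency $|k|>R$ by one of smaller modulus, so
$$\|p-\tilde p\|_b\le2L\sum_{|k|>R}e^{-(a-b)|k|^\beta}.$$
Set
$$\tilde Z=\int\tilde p,\qquad q=\tilde p/\tilde Z,\qquad g=(p-\tilde p)/\tilde Z,\qquad c=\hat g(0).$$
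Uniformly over $\mathcal P$, we have $q\ge1/(4L^2)$ and $\|g\|_b\le\eta:=e^{-\kappa n^\beta}$ for some $\kappa>0$. Each further value of $p$ gives a value of $g$. The target density is
$$\pi=\frac{q+g}{1+c}=q+\frac{g-cq}{1+c}.\tag{6}$$

*Estimating the reciprocal.* Let $\nu=n-2R-2$. Choose an integer $A\ge a/\kappa$ and any $0<\varepsilon<\min\{1,\kappa/2\}$. Draw $J$ uniformly from $\{1,\dots,A\nu\}$ and put
$$W=1+A\nu\,(-\eta)^J\,T_J(g/\eta).$$
Then $|W-1|\le A\nu e^{-\kappa n^\beta/2}\le1$. Comparison with the geometric series gives
$$\Big|\mathbb EW-\frac1{1+c}\Big|\le\exp\Big(-(1-\varepsilon)\frac{b\,\nu^{1+\beta}}{1+\beta}\Big)+2\eta^{A\nu},\tag{7}$$
and $\eta^{A\nu}\le e^{-a\nu^{1+\beta}}$.

*Drawing the sample.* Independently draw $Y\sim q$ and evaluate $g(Y)$. Return $Y$ with probability
$$\frac12+W\,\frac{g(Y)}{q(Y)},$$
which lies in $[0,1]$ for large $n$. Otherwise return a fresh draw from $q$.

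At most $(2R+1)+\nu+1=n$ evaluations are used. The output density is
$$\big(\tfrac12q+g\,\mathbb EW\big)+\big(\tfrac12-c\,\mathbb EW\big)q=q+(g-cq)\,\mathbb EW.$$
Since $\|g-cq\|_{L^1}\le2\eta\le1$, equation (6) shows that the error is at most the right side of (7). The parameters $\varepsilon$, $a-b$ and $\delta$ can be taken arbitrarily small, which proves the theorem. ∎

## D Proofs Concerning Exponential Fourier Decay

Let $P_+$ be the projection of $L^2(\mathbb T)$ onto nonnegative frequencies, and let $P_-=I-P_+$. Write $\mathsf T(\varphi)=P_+\varphi P_+$ for the Toeplitz operator on the range of $P_+$. We use two classical results.

**Theorem D.1** (Widom, 1976; see Böttcher and Silbermann, 1999). *If $\ell:\mathbb T\to\mathbb C$ is smooth and $\varphi=e^\ell$, then $\mathsf T(\varphi)$ and $\mathsf T(\varphi^{-1})$ are invertible. Their product differs from the identity by a trace class operator, and*
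$$\det\big(\mathsf T(\varphi^{-1})\mathsf T(\varphi)\big)=\exp\sum_{k\ge1}k\,\hat\ell(k)\hat\ell(-k).$$

**Theorem D.2** (Simon, 2005, Chapter 3). *If $K$ is trace class on $L^2(\mathbb T)$ and has a continuous kernel, then $\det(I+K)=\sum_{r\ge0}d_r$, where*
$$d_r=\frac1{r!}\int_{\mathbb T^r}\det[K(x_j,x_l)]_{j,l\le r}\,dx.$$
*Moreover, $d_r$ is the sum of the principal $r\times r$ minors of $K$ in any orthonormal basis.*

**Proof of Proposition 4.6 for $\beta=1$.** Choose $(1-\varepsilon)b<b_2<b_1<b$. Let $t$ and $u$ be independent and uniform on the complex unit circle. Define
$$\ell(x)=t^{-1}e^{-ix}+tu\,e^{ix}g(x),\qquad K(x,y)=\frac{e^{\ell(y)-\ell(x)}-1}{1-e^{i(x-y)}}.$$
The singularity is removable, with $K(x,x)=-i\ell'(x)$.

The function $g$ is holomorphic and bounded by one in $|\operatorname{Im}x|<b$. Hence $K$ is holomorphic and bounded on $|\operatorname{Im}x|,|\operatorname{Im}y|\le b_1$, uniformly in $g,t,u$. Its matrix in the Fourier basis therefore satisfies
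$$|K_{jk}|\le Ce^{-b_1(|j|+|k|)}.$$
In particular, $K$ is trace class. Any $r$ distinct integers have absolute values summing to at least $(r^2-1)/4$. Summing principal minors gives
$$|d_r|\le r!\,C^r\sum_{\substack{S\subset\mathbb Z\\|S|=r}}e^{-2b_1\sum_{k\in S}|k|}\le e^{-b_2(r^2-1)/2}\Big(C\sum_{k\in\mathbb Z}e^{-2(b_1-b_2)|k|}\Big)^r.\tag{8}$$

*The full determinant.* The projection $P_+$ has kernel $\sum_{k\ge0}e^{ik(x-y)}$ in the sense of Abel summation. So, with $\varphi=e^\ell$, we have $K=\varphi^{-1}P_+\varphi-P_+$. Relative to the ranges of $P_+$ and $P_-$,
$$I+K=\begin{pmatrix}\mathsf T(\varphi^{-1})\mathsf T(\varphi)&\mathsf T(\varphi^{-1})P_+\varphi P_-\\ P_-\varphi^{-1}P_+\mathsf T(\varphi)&I+P_-\varphi^{-1}P_+\varphi P_-\end{pmatrix}.$$
The off-diagonal blocks are trace class, and the Schur complement of the upper left block is the identity. Theorem D.1 yields
$$\det(I+K)=\exp\Big(u\,\hat g(0)+t^2u^2\sum_{k\ge1}k\,\hat g(k-1)\hat g(-k-1)\Big).$$
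Averaging over $t$ leaves $e^{u\hat g(0)}$. Consequently
$$\mathbb E\big[m!\,u^{-m}\det(I+K)\big]=\hat g(0)^m.\tag{9}$$

*The estimator.* Draw $Y_1,\dots,Y_\nu$ independently and uniformly from $\mathbb T$. Set
$$T_m(g)=\operatorname{Re}\Big(m!\,u^{-m}\sum_{r=0}^\nu\frac1{r!}\det\big[\mathbf 1\{j\ne l\}K(Y_j,Y_l)\big]_{j,l\le r}\Big).$$
Because the diagonal has been removed, this requires only the values $g(Y_1),\dots,g(Y_\nu)$.

Removing the diagonal does not change the mean. In the expansion of a determinant, any permutation with a fixed point contributes the factor $\int K(x,x)\,dx=-i\int\ell'=0$. Thus, by (8) and (9), the bias is at most
$$m!\sum_{r>\nu}C^re^{-b_2(r^2-1)/2}.$$
For $m\le A\nu$ and large $\nu$, this is at most $e^{-(1-\varepsilon)b\nu^2/2}$. Finally, Hadamard's inequality gives
$$|T_m(g)|\le m!\sum_{r\ge0}\frac{C^rr^{r/2}}{r!}\le C\,m!\le e^{\varepsilon m\nu}.\qquad∎$$

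## E Proofs Concerning Faster Fourier Decay

Throughout this appendix, $\beta>1$.

**Lemma E.1.** *Let $1\le t\le s$, and let $G$ be a symmetric entire function of $s+t$ variables. Let $G_j(y,z)$ be its value when $j$ variables equal $z$ and the others equal $y$. At any point $(y_0,y_0)$, each derivative of $G_t$ of order $q<2t$ is a linear combination of derivatives of order $q$ of $G_0,\dots,G_{t-1}$. The coefficients do not depend on $G$ or $y_0$.*

*Proof.* The degree-$q$ Taylor term of $G$ at $(y_0,\dots,y_0)$ is a symmetric homogeneous polynomial $R$. By linear algebra, it suffices to show that $R_0=\dots=R_{t-1}=0$ implies $R_t=0$.

Write $R$ as a polynomial of degree at most $q$ in the power sums. At the configuration defining $R_j$, these equal $(s+t-j)y^k+jz^k$. Hence $R_j(y,z)$ is a polynomial in $j$ of degree at most $q$.

It vanishes at $j=0,\dots,t-1$. Since $R_{s+t-j}(y,z)=R_j(z,y)$, it also vanishes at $j=s+1,\dots,s+t$. These are $2t>q$ distinct roots. ∎

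**Proof of Theorem 4.7.** We compare the restrictions of $P$ to sets on which groups of coordinates coincide. After dividing by a suitable product of sines, each comparison costs only $\nu^{C\nu}$, and $O(\nu)$ comparisons suffice.

*Step 1: patterns and their norms.* Fix an integer $\mu>A$ with $(1-A/\mu)^{1+\beta}>1-\varepsilon$. Set
$$\Gamma=m\nu^2,\qquad h=\frac1{\Gamma m^2}.$$
By (3), every frequency of $P$ has $\|k\|_1\le\Gamma$.

A *pattern* $\lambda=(m_1,\dots,m_r)$ is a list of positive block sizes summing to $m$. Let $F_\lambda(y_1,\dots,y_r)$ be the value of $P$ when $y_j$ is repeated $m_j$ times. Call block $j$ *light* if $m_j\le\mu$, and *heavy* otherwise. Define
$$D_\lambda(y)=\prod_{\substack{j<l\\ j,l\text{ light}}}\Big(2\sin\frac{y_j-y_l}2\Big)^{2\min(m_j,m_l)}.$$
An *admissible height vector* $H$ assigns distinct elements of $\{h,2h,\dots,mh\}$ to the light blocks. Let $N_\lambda$ be the supremum of $|F_\lambda/D_\lambda|$ over all admissible $H$ and all $y$ with $\operatorname{Im}y_j=H_j$ for light blocks and $y_j$ real for heavy blocks.

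We use two elementary facts.

- If $h/2\le|\operatorname{Im}w|\le1$, then $h/2\le|2\sin(w/2)|\le3$.
- For a trigonometric polynomial of degree at most $\Gamma$, shifting a horizontal line by $s$ changes the supremum on it by a factor at most $e^{\Gamma|s|}$. Differentiation increases that supremum by a factor at most $\Gamma$, by Bernstein's inequality.

Let $S_\lambda$ be the supremum of $|F_\lambda|$ over real arguments. These facts give
$$\nu^{-C\nu^2}S_\lambda\le N_\lambda\le\nu^{C\nu^2}S_\lambda.\tag{10}$$
They also give
$$|F_\lambda/D_\lambda|\le\nu^{C\nu^2}N_\lambda\tag{11}$$
whenever each light height is within $h/4$ of its value in an admissible vector.

A *successor* of $\lambda$ is obtained by choosing two light blocks, of sizes $s\ge t$, and moving at least one element from the second to the first. An empty block is deleted. Let $N'$ be the largest norm $N_{\lambda'}$ of a successor. Steps 2–4 prove that
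$$N_\lambda\le\nu^{C\nu}N'\quad\text{whenever }\lambda\text{ has more than }\nu\text{ blocks}.\tag{12}$$

Fix such a pattern, and fix real values for its heavy variables. Number its light blocks $1,\dots,r'$ in order of decreasing size. There are at most $m/\mu$ heavy blocks, so $r'-1\ge(1-A/\mu)\nu$.

Regard $Q=F_\lambda/D_\lambda$ as a function of the light variables. For $\xi\in\mathbb Z^{r'}$ and any vector $H$ of distinct real heights, put
$$I(\xi,H)=\int_{\mathbb T^{r'}}Q(x+iH)\,e^{-i\xi\cdot(x+iH)}\,dx.$$
By Cauchy's theorem, this depends on $H$ only through the ordering of its entries. The Fourier coefficient of $Q(\cdot+iH)$ at $\xi$ is $e^{-\xi\cdot H}I(\xi,H)$.

*Step 2: exchanging neighboring heights.* Suppose that admissible vectors $H'$ and $H''$ differ by exchanging the heights of blocks $j$ and $l$, with no other height between them. We claim that
$$|I(\xi,H')-I(\xi,H'')|\le\nu^{C\nu}(1+\|\xi\|_\infty)^{2\mu}\,e^{\xi\cdot(H'+H'')/2}\,N'.\tag{13}$$

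Put $y_l$ at the midpoint of the two heights. The two integrals correspond to placing $y_j$ just below or just above it. Up to a factor of modulus one, their difference is the integral over the remaining variables of the residue of $Qe^{-i\xi\cdot y}$ at $y_j=y_l$. The pole has order at most $2t$, where $t=\min(m_j,m_l)\le\mu$.

Let $D_0$ be the product of the factors of $D_\lambda$ involving neither $j$ nor $l$. Only $O(\nu)$ sine factors are omitted. On the disc $|y_j-y_l|\le h/2$, the function
$$(y_j-y_l)^{2t}D_0/D_\lambda$$
is holomorphic in $y_j$ and bounded by $\nu^{C\nu}$. By Cauchy's estimate, its derivatives of order below $2t$ at the center satisfy a bound of the same form.

Next apply Lemma E.1 to the variables of $P$ in blocks $j$ and $l$. Each derivative of $F_\lambda$ of order below $2t$ at the collision is a combination, with bounded coefficients, of derivatives of functions $F_{\lambda'}$ for successors $\lambda'$.

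By the second elementary fact, each of these derivatives is at most $C\Gamma^{2\mu}$ times the supremum of $|F_{\lambda'}|$ as $y_j,y_l$ range over their lines in $H'$, with all other variables fixed. Here we use the real line for a block that has become heavy, and omit a deleted block. These heights are admissible for $\lambda'$, and on them
$$|F_{\lambda'}|\le N'|D_{\lambda'}|\le N'\,3^{C\nu}|D_0|.$$

Now apply Leibniz's rule to the residue. The factors $|D_0|$ cancel. Derivatives of $e^{-i\xi\cdot y}$ contribute at most $(1+\|\xi\|_\infty)^{2\mu}e^{\xi\cdot(H'+H'')/2}$. This proves (13).

*Step 3: reaching an ordering in which the integral vanishes.* For $v\in\mathbb R^{r'}$, define
$$Z(v)=\sum_{l<j}m_j|v_j-v_l|,\qquad f(v)=\max_\kappa|\kappa\cdot v|,$$
where $\kappa$ ranges over the frequencies of $F_\lambda$ in the light variables.

Call $H^*$ *compatible* with $v$ if $H_j^*<H_l^*$ implies $v_j\le v_l$. In that case $H^*+sv$ has the same ordering for all $s\ge0$. Moreover,
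$$|2\sin(w/2)|^2\ge(1-e^{-h})^2e^{|\operatorname{Im}w|}\qquad(|\operatorname{Im}w|\ge h).$$
As $s\to\infty$, the integrand at heights $H^*+sv$ is therefore $O(e^{s(\xi\cdot v+f(v)-Z(v))})$. We conclude that
$$I(\xi,H^*)=0\quad\text{if}\quad\xi\cdot v+f(v)<Z(v).\tag{14}$$

Fix $\xi$ and an admissible $H$. There are two cases.

Suppose first that $\|\xi\|_\infty>\Gamma$. Take $v=-\xi$. Then
$$\xi\cdot v+f(v)\le-\|\xi\|_2^2+\Gamma\|\xi\|_\infty<0\le Z(v).$$
Sorting carries $H$ to a compatible vector by at most $m^2$ neighboring exchanges, none of which increases $\xi\cdot H$.

Suppose next that $\|\xi\|_\infty\le\Gamma$. Take $v_j=\pm(-1)^j(j-1)^{\beta-1}$, choosing the overall sign so that $\xi\cdot v\le0$. For each $j$,
$$\sum_{l<j}|v_j-v_l|=(j-1)|v_j|+\big(|v_{j-1}|-|v_{j-2}|+\cdots\big)\ge(j-1)^\beta.$$
It follows that
$$Z(v)\ge E:=\sum_{j\le r'}m_j(j-1)^\beta\ge\frac{(r'-1)^{1+\beta}}{1+\beta}>(1-\varepsilon)\frac{\nu^{1+\beta}}{1+\beta}.$$
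Each $\kappa_j$ is a sum of $m_j$ coordinates of a frequency $k$ of $P$, and $\sum_jm_j|v_j|^{\beta/(\beta-1)}=E$. Hölder's inequality and (3) give
$$|\kappa\cdot v|\le\Big(\sum_i|k_i|^\beta\Big)^{1/\beta}E^{1-1/\beta}<E.$$
So (14) applies again. At most $m^2$ neighboring exchanges lead to a compatible vector. Along the way, $\xi\cdot H$ differs from its initial value by at most $\Gamma m^2h=1$.

In both cases, summing (13) along the exchanges gives
$$e^{-\xi\cdot H}|I(\xi,H)|\le\nu^{C\nu}(1+\|\xi\|_\infty)^{2\mu}N'.\tag{15}$$

*Step 4: summing the Fourier series.* There are at most $\nu^{C\nu}$ frequencies with $\|\xi\|_1\le m^3/h$. By (15), they contribute at most $\nu^{C\nu}N'$ to $|Q(\cdot+iH)|$.

For each remaining frequency, shift every contour by $h/4$ in the favorable direction and use (11). The total contribution of these frequencies is at most
$$\nu^{C\nu^2}N_\lambda\sum_{\|\xi\|_1>m^3/h}e^{-h\|\xi\|_1/4}\le\nu^{C\nu^2}e^{-m^3/8}(17/h)^mN_\lambda\le\tfrac12N_\lambda$$
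for large $\nu$. Taking the supremum over admissible heights and over the heavy variables proves (12).

*Step 5: iteration.* Start from $\lambda=(1,\dots,1)$. While more than $\nu$ blocks remain, pass to a successor of largest norm.

Each move increases $\sum_jm_j^2$ by at least two. No block ever exceeds $2\mu$, so this sum is at most $2\mu m$. After at most $\mu m$ moves, we therefore reach a pattern $\lambda^*$ with at most $\nu$ blocks. By (10) and (12),
$$\sup_{\mathbb T^m}|P|\le\nu^{C\nu^2}S_{\lambda^*}\le\nu^{C\nu^2}\sup_{\mathcal D_\nu}|P|.\qquad∎$$

**Proof of Proposition 4.6 for $\beta>1$.** For $m\le\nu$, multiply the values of $g$ at $m$ independent uniform points.

For $m>\nu$, apply Theorem 4.7 with $\varepsilon/2$. By the Hahn–Banach and Riesz representation theorems, there is a complex measure $\sigma$ on $\mathcal D_\nu$, of total variation mass $\|\sigma\|\le\nu^{C\nu^2}$, such that
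$$\int P\,d\sigma=\hat P(0)$$
for every polynomial covered by that theorem. This measure does not depend on $g$.

Draw $Y\sim|\sigma|/\|\sigma\|$ and set
$$T_m(g)=\operatorname{Re}\Big(\|\sigma\|\,\frac{d\sigma}{d|\sigma|}(Y)\prod_{j=1}^mg(Y_j)\Big).$$
At most $\nu$ distinct values of $g$ are needed. Since $\beta>1$ and $m>\nu$, we have $|T_m(g)|\le\nu^{C\nu^2}\le e^{\varepsilon m\nu^\beta}$ for large $\nu$.

Let $P$ be the part of the Fourier series of $\prod_jg(x_j)$ whose frequencies satisfy (3) with $\varepsilon/2$. It is symmetric, and $\hat P(0)=\hat g(0)^m$. Because $\|g\|_b\le1$, the remainder is uniformly at most
$$\exp\Big(-(1-\varepsilon/2)\frac{b\,\nu^{1+\beta}}{1+\beta}\Big).$$
The bias is at most $\|\sigma\|$ times this quantity. Since $\nu^2\log\nu=o(\nu^{1+\beta})$, the required bound follows. ∎
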